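# The Collision-Free Limits of Thompson Sampling Based Collision Alleviation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Thompson sampling based collision alleviation (TSCA), each of $M$ secondary users (SUs) shortlists $M$ channels by sampling idle probabilities, and picks one by sampling collision probabilities. We ask where the SUs end up. We consider $K>M\ge2$ stationary Bernoulli channels with distinct idle probabilities in $(0,1)$, and no posterior resets. Almost surely, if the choice probabilities converge to a collision-free profile, then either the allocation is optimal or exactly one SU strays. The stray SU spends at least half of its time on channels ranked from $M+1$ to $2M-1$. On every such instance both outcomes have positive probability, the fraction one half is sharp, and each of these ranks that exists is attained. This gives sharp bounds on the throughput loss of such runs and shows that the expected regret is linear. We do not prove that every run converges, and we do not quantify the probability of straying.**

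***Index Terms*—Dynamic spectrum access, incomplete learning, multi-player bandit, Thompson sampling.**

## I. Introduction

In distributed spectrum access, secondary users (SUs) must find the best channels and stay out of each other's way. A common design separates these tasks. Each of the $M$ SUs shortlists $M$ channels, and a coordination rule selects one of them.

The TSCA policy of Ye, Wang and Wang [1] uses Thompson sampling (TS) for both tasks. Its authors argue informally that the SUs separate, and support this by simulation. Their regret analysis concerns a single SU.

TSCA remembers every collision. An SU that loses a channel may therefore stop sensing it, and so stop learning its quality. The unresolved posterior still competes for a place on the shortlist. This leads to our question: *when the SUs do separate, which channels do they end up on?*

Say that a run *settles* if its choice probabilities converge to a collision-free profile. For stationary Bernoulli channels with distinct idle probabilities, and without resets, we prove the following.

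- A TS shortlist asymptotically excludes channels of rank $2M$ or worse, whatever the coordination rule. No better rank can be guaranteed.
- On a settled run of TSCA, at most one SU keeps a positive share of time outside the $M$ best channels. That share is then at least one half, and collisions never stop.
- For any $K>M\ge2$, both this outcome and an optimal outcome with logarithmic regret have positive probability. The expected regret is linear, also with the change detector of [1] at the thresholds of its Theorem 1.

Section II reviews related work, and Section III gives the model and some estimates. Section IV classifies the limits. Section V shows that they occur, and Section VI concludes.

## II. Related Work

Shortlists built from upper confidence bounds are well understood [2]–[4]. With kl-UCB indices, the policies analyzed by Besson and Kaufmann [3] sense each inferior channel $O(\ln T)$ times in expectation. An unexplored channel keeps a high index, so it pushes inferior channels off the list. A posterior sample does this only part of the time, which is the source of our results.

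TS has logarithmic regret with one play [5], and its pull counts are now known precisely [6]. It is asymptotically optimal when all $M$ shortlisted arms are played [7]. Our results show that this guarantee can fail when a second stage plays only one of them.

The closest failure results concern the Selfish policy, under which deterministic SUs with matching histories can collide forever [3], [8]. TSCA randomizes every choice, and it fails while its collision rate tends to zero. We know of no earlier analysis of its limits.

Beliefs that stay wrong because they are never tested appear in [9], [10]. Reaching a favorable state and bounding the chance of ever leaving it is a standard method for reinforced processes [11]. We use this method in Section V.

## III. System Model

### A. The TSCA Policy

There are $M\ge2$ SUs and $K>M$ channels. Channel $k$ is idle with probability $p_k$, independently across slots and channels, where
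$$1>p_1>\dots>p_K>0 .$$
Channels $1,\dots,M$ are *good* and the others are *inferior*. We write
$$K^*=\min(K,2M-1),\quad y=\frac{p_M+p_{M+1}}2,\quad g=\frac{p_M-p_{M+1}}4,\quad \kappa=2g^2 .$$

Let $N_{m,k}$ count the sensings of channel $k$ by SU $m$. Among them, $S_{m,k}-1$ were idle and $F_{m,k}-1$ were busy. Among the idle ones, $J_{m,k}-1$ were successes and $L_{m,k}-1$ were collisions with another SU.

In each slot, SU $m$ independently draws
$$\theta_{m,k}\sim\mathrm{Beta}(S_{m,k},F_{m,k}),\qquad \phi_{m,k}\sim\mathrm{Beta}(J_{m,k},L_{m,k})$$
for all $k$. It shortlists the $M$ channels with the largest $\theta_{m,k}$, and senses the shortlisted channel with the largest $\phi_{m,k}$. This is Algorithm 2 of [1] without the change detector, which we restore in Corollary 1.

### B. Problem Formulation

Let $x_{m,k}(t)$ be the probability that SU $m$ senses $k$ in slot $t$, given the joint history. Given that history, the choices and the channel states are independent. All probabilities concerning a single slot are conditional on it.

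A run *settles* if every $x_{m,k}(t)$ has a limit $x^*_{m,k}$, and $x^*_{m,k}x^*_{m',k}=0$ whenever $m\ne m'$. Let $\mathcal S_t$ be the set of channels sensed by exactly one SU in slot $t$, and put
$$R(T)=\sum_{t\le T}\Big(\sum_{k\le M}p_k-\sum_{k\in\mathcal S_t}p_k\Big)\ge0 .$$
The expectation of $R(T)$ is the regret of [1]. On a settled run, $R(T)/T$ converges almost surely to the *loss* $\sum_{k\le M}p_k-\sum_{m,k}x^*_{m,k}p_k$.

### C. Basic Estimates

**Lemma 1:** Let $X\sim\mathrm{Beta}(J,L)$ and $X'\sim\mathrm{Beta}(J',L')$ be independent, with positive integer parameters. For $z\in[0,1]$ and integers $1\le r<L$,
$$(1-z)^L\le\mathbb P[X>z]\le2^{J+L}(1-z)^L,\tag{1}$$
$$\mathbb P[X>z]\le\Big(1+\frac J{L-r}\Big)^r(1-z)^r,\tag{2}$$
$$\mathbb P[X>X']\le\Big[\Big(1+\frac J{L-r}\Big)\frac{L'+r}{J'}\Big]^r.\tag{3}$$
Let $n=J+L-2\ge1$ and $\xi>0$. If $(J-1)/n\le z-\xi$, then $\mathbb P[X>z]\le e^{-2\xi^2n}$. If $(J-1)/n\ge z+\xi$, then $\mathbb P[X\le z]\le e^{-2\xi^2n}$.

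*Proof:* The identity $\mathbb P[X>z]=\mathbb P[\mathrm{Bin}(J+L-1,z)\le J-1]$, used for TS in [5], gives (1). With Hoeffding's inequality it gives the last two claims. Markov's inequality and
$$\mathbb E(1-X)^{-r}=\prod_{i=1}^r\Big(1+\frac J{L-i}\Big)$$
give (2). Finally, integrate (2) over $z=X'$ and use $\mathbb E(1-X')^r\le((L'+r)/J')^r$. ∎

In particular, if the empirical idle frequency of a pair $(m,k)$ is within $g$ of $p_k$, then
$$\mathbb P[\theta_{m,k}>y]\le e^{-\kappa N_{m,k}}\ \ (k>M),\qquad \mathbb P[\theta_{m,k}\le y]\le e^{-\kappa N_{m,k}}\ \ (k\le M).\tag{4}$$
We also use $\operatorname{Var}X\le1/(4(J+L))$.

**Lemma 2:**

(a) Let adapted events $E_t$ have conditional probabilities $e_t$. Almost surely, infinitely many occur if and only if $\sum e_t=\infty$. In that case their number up to $t$ is asymptotic to $\sum_{s\le t}e_s$.

(b) Suppose $\Lambda>0$ and $e_t\le e^{-\Lambda N}$, where $N$ is at least the number of earlier occurrences. Then almost surely at most $(2/\Lambda)\ln t+O(1)$ events occur up to $t$.

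(c) Suppose a frequency based on $n$ binary observations lies in $[u,v]$, and all further observations have conditional means in $[u,v]$. The frequency ever leaves $[u-\xi,v+\xi]$ with probability at most $2e^{-8\xi^2n}$.

*Proof:* Part (a) is Lévy's extension of the Borel–Cantelli lemmas [12]. For (b), an occurrence in slot $t$ with $N\ge(2/\Lambda)\ln t$ has probability at most $t^{-2}$, which is summable.

For (c), let $W_i$ be the centered sum of the first $i$ new observations. Leaving the interval requires $|W_i|>\xi(n+i)$. Apply the maximal inequality to the supermartingales $\exp(\pm8\xi W_i-8\xi^2i)$. ∎

## IV. Classification of the Limits

### A. Challenges

- **Incomplete Learning**: An SU may sense a channel only finitely often, so its shortlist can stay random forever.
- **Rare Visits**: Sensings of vanishing frequency do not appear in the limit profile. They still determine the collision posteriors, and hence which profiles can persist.

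### B. Dropped Channels

SU $m$ *drops* a channel if it senses it finitely often, and *keeps* it otherwise. Let $D_m$ be the set of dropped channels.

The posteriors of a dropped channel are eventually constant, and its sensing probabilities are summable by Lemma 2(a). For a kept channel, the law of $\theta_{m,k}$ concentrates at $p_k$. These facts and the statements of this section hold almost surely. Constants may depend on the run.

**Lemma 3:** Under any rule that senses a shortlisted channel, $|D_m|\le M-1$.

*Proof:* Fix $z\in(p_1,1)$. For large $t$, with probability bounded away from zero, every dropped channel has $\theta>z$ and every kept channel has $\theta\le z$. If $|D_m|\ge M$, the shortlist then lies in $D_m$. This contradicts summability. ∎

**Lemma 4:** Under TSCA, if $D_m\ne\varnothing$ and $k$ is kept, then $\liminf_t L_{m,k}/J_{m,k}=0$.

*Proof:* Omit the index $m$. Take $u\in D$ and suppose that $L_k/J_k$ is eventually bounded away from zero. Then $L_k\to\infty$. Also $F_k\to\infty$, and $S_k/F_k$ is bounded.

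Apply (2) to channel $k$ with $r=F_u$ or $r=L_u$, and apply (1) to channel $u$. For large $t$ and all $z$,
$$\mathbb P[\theta_k>z]\le C\,\mathbb P[\theta_u>z],\qquad \mathbb P[\phi_k>z]\le C\,\mathbb P[\phi_u>z].\tag{5}$$
There is also a fixed $h<1$ such that $\theta_k\le h$ and $\phi_k\le h$ each have probability at least $1/2$. We show that $x_k(t)\le C'x_u(t)$, which contradicts the assumption that $k$ is kept.

First consider sensings of $k$ with $u$ not shortlisted. Condition on the samples of the other $K-2$ channels. Let $v$ be their $M$-th largest $\theta$, or zero if there is none. Let $z$ be the largest $\phi$ among the $M-1$ of them with the largest $\theta$.

Such a sensing requires $\theta_k>v$ and $\phi_k>z$. By (5), its probability is at most $C^2\,\mathbb P[\theta_u>v]\,\mathbb P[\phi_u>z]$. On the other hand, $u$ is sensed whenever
$$\theta_k\le h,\quad\phi_k\le h,\quad\theta_u>\max(h,v),\quad\phi_u>\max(h,z).$$
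This has probability at least $\frac14\mathbb P[\theta_u>h]\,\mathbb P[\phi_u>h]\,\mathbb P[\theta_u>v]\,\mathbb P[\phi_u>z]$. The factors involving $h$ are positive constants.

Next condition on a shortlist containing both $k$ and $u$, and on the largest $\phi$ of its other members. Call this value $z$, with $z=0$ if $M=2$. Channel $k$ is sensed with probability at most $C\,\mathbb P[\phi_u>z]$. Channel $u$ is sensed with probability at least $\frac12\mathbb P[\phi_u>h]\,\mathbb P[\phi_u>z]$. Adding the two cases proves the claim. ∎

### C. Limit Analysis

**Theorem 1:** Almost surely, the following hold.

1. Under any rule that senses a shortlisted channel, $x_{m,k}(t)\to0$ for all $m$ and all $k\ge2M$.
2. If a run of TSCA settles, the SUs can be labeled so that $x^*_{j,j}>0$ for $j=1,\dots,M$. Either every $x^*_{j,j}$ equals one, or there is exactly one exception $a$, the *stray* SU.
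3. A stray SU has $x^*_{a,a}\le1/2$, and its remaining mass lies on channels $M+1,\dots,K^*$. It drops exactly the other good channels. Every other SU keeps all channels, and infinitely many collisions occur.

*Proof of Theorem 1:* We first prove part 1. If $k\ge2M$ is dropped, the claim follows from summability. If it is kept, Lemma 3 leaves at least $M$ better kept channels. Hence $k$ is shortlisted with probability tending to zero.

Next, suppose that the run settles. Let $T_m$ be the support of $x^*_{m,\cdot}$. These sets are nonempty and disjoint. For a kept channel, Lemma 2(a) gives
$$\frac{J_{m,k}}{J_{m,k}+L_{m,k}}\longrightarrow\prod_{m'\ne m}(1-x^*_{m',k}).\tag{6}$$

If $D_m=\varnothing$, the shortlist equals the set of good channels with probability tending to one. So $T_m$ contains only good channels.

If $D_m\ne\varnothing$, then (6) and Lemma 4 give $D_m\supseteq\bigcup_{m'\ne m}T_{m'}$. Lemma 3 now forces
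$$|T_{m'}|=1\ \ (m'\ne m),\qquad D_m=\bigcup_{m'\ne m}T_{m'} .\tag{7}$$
The best kept channel is good, since $|D_m|=M-1$. With probability bounded away from zero, the shortlist consists of this channel and $D_m$. The probability of sensing $D_m$ vanishes, so this channel belongs to $T_m$.

Thus every $T_m$ contains a good channel, and by disjointness exactly one. Label each SU by that channel.

Suppose $|T_a|\ge2$. Then $T_a$ contains an inferior channel, so $D_a\neq\varnothing$ and (7) applies to SU $a$. It cannot apply to any other SU, so the others drop nothing. They sense channel $a$ infinitely often while $x^*_{a,a}>0$, which produces infinitely many collisions. Part 1 bounds the ranks in $T_a$.

Last, we prove that $x^*_{a,a}\le1/2$. Suppose otherwise. Take an inferior $b\in T_a$ and an SU $j\ne a$, and put $Q=\{1,\dots,M\}\setminus\{j\}$. By (6), the mean of $\phi_{j,k}$ tends to one for $k=j$. Its limit is below $1/2$ for $k\in Q$ and above $1/2$ for $k>M$. We claim that
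$$\sum_{k\in Q}N_{j,k}=o(\ln t),\qquad N_{j,b}\ge c\ln t\quad\text{for large }t.\tag{8}$$

Fix $z\in(3/4,1)$. By Lemma 1, the events $\theta_{j,j}\le y$ and $\phi_{j,j}\le z$ have probabilities exponentially small in $t$. They occur finitely often, and we ignore them. The remaining sensings of $Q$ are of two kinds.

- *Channel $j$ is shortlisted.* Sensing $k\in Q$ then requires $\phi_{j,k}>z$. Eventually $J_{j,k}\le L_{j,k}$ and $L_{j,k}\ge p_KN_{j,k}/4$. By (1), the probability is at most $(4(1-z))^{p_KN_{j,k}/4}$. Since $z$ is arbitrarily close to one, Lemma 2(b) bounds these sensings by $o(\ln t)$.
- *Channel $j$ is not shortlisted.* The shortlist then contains an inferior channel, and all its members have $\theta>y$. By (4) and Lemma 2(b), only $O(\ln t)$ such slots result in an inferior sensing. Given any such shortlist, a member of $Q$ is chosen with probability tending to zero. By Lemma 2(a), these sensings of $Q$ number $o(\ln t)$.

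For the second claim in (8), fix $z\in(p_1,1)$. If exactly the channels in $Q\cup\{b\}$ have $\theta>z$, they form the shortlist, and $b$ is chosen with probability tending to one. By (1) and the first claim,
$$x_{j,b}(t)\ge t^{-o(1)}(1-z)^{N_{j,b}} .$$
Put $c=1/(2\ln\frac1{1-z})$. If $N_{j,b}(t)<c\ln t$ for arbitrarily large $t$, then $\sum_{t/2\le s\le t}x_{j,b}(s)\ge t^{1/3}$ for those $t$. This contradicts Lemma 2(a) and proves (8).

Applying (8) to all $j\ne a$ gives $L_{a,a}=o(\ln t)$. Since $x^*_{a,b}>0$, it also gives $L_{a,b}\ge c'\ln t$. Moreover, $J_{a,a}$ grows linearly. By (3) with $r=1$,
$$\mathbb P[\phi_{a,b}>\phi_{a,a}]\le\frac{t+1}{L_{a,b}-1}\cdot\frac{L_{a,a}+1}{J_{a,a}}\longrightarrow0 .$$
SU $a$ shortlists channel $a$ with probability tending to one, because it is the best kept channel and $|D_a|=M-1$. Hence $x^*_{a,b}=0$, a contradiction. ∎

## V. Realization of the Limits

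### A. Challenges

- **Persistent Collisions**: By Theorem 1, the other SUs keep visiting the channels of a stray SU. These visits must be rare enough that it never reexamines what it dropped.
- **Persistent Preference**: The stray SU must favor an inferior channel $b$ over its good channel $a$, although $a$ is almost always shortlisted.

A feedback loop meets both requirements. When forced away from their own channels, the other SUs prefer $a$ to $b$, because $a$ is less occupied. Their visits make $a$ look more collision-prone to the stray SU, which therefore stays on $b$.

### B. Lock-In Analysis

**Theorem 2:** Fix $a\le M<b\le K^*$ and a nonempty open interval $I\subset(1/2,1)$. Each of the following events has positive probability.

1. The run settles with $x^*_{a,b}=f$ and $x^*_{a,a}=1-f$ for some $f\in I$, and with $x^*_{j,j}=1$ for $j\ne a$. The number of collisions is $O(T^{1-\beta})$ for a constant $\beta>0$.
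2. The run settles with every $x^*_{j,j}=1$. Collisions are finite in number, and $R(T)=O(\ln T)$.

*Proof of Theorem 2:* Steps 1–5 prove part 1, and Step 6 proves part 2.

**Step 1: Roles.** Label the SUs $1,\dots,M$. For $j\ne a$, put $\Phi_j=\{1,\dots,M,b\}\setminus\{j\}$, a set of size $M$. Divide the pairs (SU, channel) into four types:

- *main*: $(j,j)$ for every $j$, and $(a,b)$;
- *frozen*: $(a,k)$ for good $k\ne a$;
- *spare*: $(j,k)$ for every $j$ and every inferior $k\ne b$;
- *foreign*: $(j,k)$ for $j\ne a$ and $k\in\Phi_j$.

Call the choice of SU $j$ *regular* if three conditions hold. First, $\theta_{j,j}>y$. Second, it senses a main channel whenever one is shortlisted. Third, failing that, it senses a spare channel whenever one is shortlisted.

A regular choice is never frozen, since SU $a$ has only $M-1$ frozen channels. A regular spare choice has $\theta>y$. A regular foreign choice requires the shortlist $\Phi_j$ and $\theta_{j,b}>y$.

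A slot is *bad* if some choice is irregular or two SUs sense the same spare channel.

**Step 2: Constants and initial history.** Choose $\delta>0$ so that $I$ contains a closed interval of length $10\delta$. Put
$$\lambda=\ln\frac2\delta,\qquad \beta=\frac{\kappa}{2(\kappa+\lambda)},\qquad r=\lceil4/\beta\rceil,\qquad c_0=\delta p_K .$$

Each frozen pair will have $J=1$, $S=L=s\ge r+1$, and a common value of $F$. Let
$$\rho=\mathbb P[\mathrm{Beta}(s,F)>p_b],\qquad f=\mathbb P[\mathrm{Bin}(M-1,\rho)\le2M-1-b].$$
If the non-frozen samples $\theta$ of SU $a$ equal the true means, then $b-M$ of them exceed $p_b$. So $f$ is the probability that $b$ is then shortlisted.

Since $M<b\le2M-1$, the value $f$ moves continuously from one to zero as $\rho$ moves from zero to one. Also, $\rho=\mathbb P[\mathrm{Bin}(s+F-1,p_b)\le s-1]$. As $F$ increases, this falls from $1-p_b^s$ to zero in steps of size $O(s^{-1/2})$. We can therefore fix $s$ and $F$ so that $[f-4\delta,f+4\delta]\subset I$.

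We next choose $\eta$ small, then $n_0$ large, then $t_0$ large. Constants $C$ depend on none of these three. Constants $C'$ may depend on $\eta$ and $n_0$, but not on $t_0$.

Every finite sequence of choices and channel states has positive probability. We condition on a sequence of length $t_0$ that ends in the following state.

- Frozen pairs are as specified, and spare pairs have $L=r+1$.
- Every non-frozen pair has $N\ge n_0$ and idle frequency within $\eta/2$ of $p_k$.
- Foreign pairs with $k\neq a$ have $J=1$. Those with $k=a$ have $J/(J+L)$ within $\delta$ of $f$.
- $L_{a,a}\ge n_0$ and $L_{a,b}\le\frac\eta2(L_{a,a}+L_{a,b})$.
- Main pairs have $J-1\ge2c_0t_0$. Their counts $L$, and all counts of other pairs, are at most $C'$.

To obtain this state, build the non-main counts one sensing at a time. Uninvolved SUs sense their own main channels, which are taken to be busy. Collisions on a main channel use its owner as partner. Successes on channel $a$ take place while SU $a$ senses $b$. Each spare channel receives $r$ collisions involving all SUs. Taking enough sensings of the foreign pairs $(j,a)$ gives the fourth condition.

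This takes at most $C'$ slots. In the remaining slots, SU $j\ne a$ senses $j$ and SU $a$ alternates between $a$ and $b$, with idle frequencies approaching the true means. Since $\delta<1/16$, the last condition holds for large $t_0$.

We monitor five conditions after each slot $t\ge t_0$.

- **(I1)** Every non-frozen idle frequency is within $\eta$ of $p_k$.
- **(I2)** Every main pair has $J-1\ge c_0t$.
- **(I3)** For foreign pairs, $J/(J+L)$ is within $3\delta$ of $f$ if $k=a$, and is at most $1/2-\delta$ otherwise.
- **(I4)** $L_{a,b}\le\eta(L_{a,a}+L_{a,b})$.
- **(I5)** Since $t_0$, each spare pair has been sensed at most $t^{\beta/2}$ times, and each $j\ne a$ has had shortlist $\Phi_j$ at most $t^{1-\beta}$ times.

Let $\sigma$ be the first slot after $t_0$ that is bad or ends with a violated condition.

**Step 3: One-slot estimates.** Suppose $t_0\le t<\sigma$, and consider slot $t+1$. Frozen pairs are unchanged, spare pairs still have $L=r+1$, and (4) applies to all non-frozen pairs.

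A collision on a main channel requires a foreign sensing. Hence main pairs satisfy $(L+r)/J\le C't^{-\beta}$. Foreign pairs have $L\ge\delta(J+L)\ge2r$, so they satisfy $J/(L-r)\le2/\delta$. The same bound holds for frozen pairs. Spare pairs have $1+J/(L-r)\le C't^{\beta/2}$.

By (3), a non-main sample $\phi$ beats a main one with probability at most $C't^{-r\beta/2}$. Together with (4) and (I2), this gives
$$\mathbb P[\theta_{j,j}\le y,\text{ or a main channel is shortlisted and none is sensed}]\le C't^{-2}.\tag{9}$$

Now condition on a shortlist with a spare channel and no main channel. Let $k$ be its spare member with the largest $J$. By (I1), $J_{j,k}\ge p_KN_{j,k}/4$. By (3) with exponent two, some frozen or foreign member beats $k$ with probability at most $C/N_{j,k}^2$.

All spare members have the same $L$, so $\phi_{j,k}$ is stochastically the largest among them. Thus $k$ is sensed with probability at least $1/M-C/n_0^2\ge1/(2M)$. Averaging over shortlists yields
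$$\mathbb P[\text{SU $j$ violates the third regularity condition}]\le C\sum_{k\text{ spare}}\frac{x_{j,k}}{N_{j,k}^2}.\tag{10}$$

SU $j$ shortlists channel $j$ whenever $\theta_{j,j}>y$ and all its inferior samples are at most $y$. By (4) and (9), this fails with probability at most $Ke^{-\kappa n_0}+C't^{-2}$.

By (I1) and Lemma 1, the non-frozen samples $\theta$ of SU $a$ lie within $2\eta$ of their true means, except with probability $2Ke^{-2\eta^2n_0}$. Its frozen samples have a fixed bounded density. So it shortlists $b$ with probability within $C\eta+2Ke^{-2\eta^2n_0}$ of $f$. Moreover, (3) with exponent one, (I2) and (I4) give
$$\mathbb P[\phi_{a,a}>\phi_{a,b}]\le C\,\frac{L_{a,b}+1}{L_{a,a}-1}\le C\eta.\tag{11}$$
With our order of constants, it follows that
$$x_{j,j}\ge1-\delta/M\ \ (j\ne a),\qquad|x_{a,b}-f|\le\delta,\qquad|x_{a,a}-(1-f)|\le\delta.\tag{12}$$

Finally, condition on SU $j\ne a$ having shortlist $\Phi_j$. By (I3), the mean of $\phi_{j,a}$ lies in $[1/2+\delta,1-\delta]$, and the other means are at most $1/2-\delta$. Chebyshev's inequality gives
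$$\mathbb P[\text{a channel other than $a$ is sensed}\mid\Phi_j]\le\frac{C}{\min_{k\in\Phi_j}N_{j,k}}.\tag{13}$$
A member $k$ wins if its $\phi$ exceeds $1-\delta/2$ and no other member's does. By (1) and Chebyshev's inequality,
$$\mathbb P[k\text{ is sensed}\mid\Phi_j]\ge\tfrac12e^{-\lambda(N_{j,k}+1)}.\tag{14}$$

**Step 4: With probability at least $1/2$, $\sigma=\infty$.** All processes in this step are stopped at $\sigma$.

*Bad slots.* Summing (9) gives at most $C'/t_0$. A pair is sensed at most once at each value of its count, so
$$\mathbb E\sum_t\frac{x_{j,k}}{N_{j,k}^2}\le\sum_{n\ge n_0}n^{-2}.$$
Thus (10) contributes at most $C/n_0$.

A regular sensing of a spare pair has probability at most $\min(x_{j,k},e^{-\kappa N_{j,k}})$. For two SUs, use the exponential bound for the one with the larger count. Both regularly sense $k$ with probability at most
$$x_{j,k}e^{-\kappa N_{j,k}}+x_{j',k}e^{-\kappa N_{j',k}}.$$
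The expected sum of these terms is at most $Ce^{-\kappa n_0}$.

*Conditions (I1)–(I4).* Each follows from Lemma 2(c), with failure probability tending to zero as $n_0$ and $t_0$ grow. We check the conditional means.

For (I1), each observation has mean $p_k$. For (I2), (12) gives each main pair a success probability of at least $2c_0$ per slot.

For (I3), an idle sensing of $(j,k)$ succeeds with probability $\prod_{j'\ne j}(1-x_{j',k})$. By (12), this is within $2\delta$ of $f$ for $k=a$. It is at most $1/2-2\delta$ for the other foreign channels.

For (I4), count the collisions of SU $a$, on channel $a$ or $b$, with an SU $j$ whose shortlist is $\Phi_j$. Outside bad slots these are all its collisions. Let $\pi_j$ be the probability of shortlist $\Phi_j$, and let $\omega\le C/n_0$ be the largest bound in (13).

A counted collision on $b$ has probability at most $\omega\sum_j\pi_j$. By (12), one on $a$ has probability at least $\delta p_K\max_j\pi_j$. Hence
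$$\mathbb P[\text{a counted collision is on }b\mid\text{one occurs}]\le C\omega\le\eta/2 .\tag{15}$$

*Condition (I5).* Once a spare pair has $N\ge\kappa^{-1}\ln t$, a regular sensing has probability at most $1/t$ per slot. So its expected number of regular sensings up to $t$ is at most $\kappa^{-1}\ln t+2$.

Next count the slots in which SU $j$ has shortlist $\Phi_j$ and $\theta_{j,b}>y$. By (14), at most $2e^{\lambda(n+1)}$ of them are expected while $N_{j,b}=n$. By (4), each slot qualifies with probability at most $e^{-\kappa N_{j,b}}$. Splitting at $n^*=\ln t/(\kappa+\lambda)$ bounds the expected number up to $t$ by
$$\sum_{n\le n^*}2e^{\lambda(n+1)}+te^{-\kappa n^*}\le Ct^{1-2\beta}.$$
Apply Markov's inequality to both counts at the times $2^it_0$, $i\ge1$. The probability that (I5) fails before any bad slot tends to zero as $t_0\to\infty$.

The total failure probability is therefore less than $1/2$ for suitable constants.

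**Step 5: Convergence on $\{\sigma=\infty\}$.** SU $a$ drops its $M-1$ frozen channels, so by Lemma 3 it keeps all the others. The probabilities that it shortlists $a$ and $b$ tend to one and $f$, respectively.

Each SU $j\ne a$ keeps some member of $\Phi_j$, again by Lemma 3. Thus shortlist $\Phi_j$ occurs infinitely often, and $\sum_t\pi_j=\infty$. By (14), SU $j$ keeps every foreign channel. Hence $\omega\to0$, and (4) gives $\pi_j\to0$.

No irregular choice occurs, so the probabilities of such choices are summable. The probability of a regular spare sensing also vanishes, by summability for a dropped pair and by (4) for a kept pair. It follows that $x_{j,j}\to1$ for $j\ne a$.

Since $\sum_t\pi_j=\infty$, we have $L_{a,a}\to\infty$. By (15) with $\omega\to0$ and Lemma 2(a), $L_{a,b}/L_{a,a}\to0$. The first bound in (11) now gives $x_{a,b}\to f$ and $x_{a,a}\to1-f$. Condition (I5) bounds the collisions, which proves part 1.

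**Step 6: The optimal outcome.** Now let only the pairs $(j,j)$ be main. Make all other good pairs frozen, with $J=1$ and $L=r+1$, and make all inferior pairs spare. Prepare the initial state as before. Monitor (I1), (I2) and the spare part of (I5).

The proofs of (9), (10) and $x_{j,j}\ge1-\delta/M$ are unchanged, as are the corresponding bounds in Step 4. So $\sigma=\infty$ with positive probability.

On this event there is no collision after $t_0$, and $x_{j,j}\to1$ as in Step 5. By (4) and Lemma 2(b), each spare pair is sensed $O(\ln T)$ times. Hence $R(T)=O(\ln T)$. ∎

### C. Regret Analysis

**Corollary 1:** On every instance of Section III, the following hold.

1. Almost surely, the loss of a settled run belongs to
$$\{0\}\ \cup\ \Big[\frac{p_M-p_{M+1}}2,\ p_1-p_{K^*}\Big).$$
With positive probability the loss is zero. For each endpoint of the interval, it is arbitrarily close to that endpoint with positive probability.
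2. $\liminf_T\mathbb E R(T)/T>0$. This remains true for Algorithm 2 of [1] with any windows $w_i$ and thresholds $\delta_i=\sqrt{\ln(2KT^2)/w_i}$, $i=1,2$.

*Proof:* A stray SU causes loss $\sum_{k>M}x^*_{a,k}(p_a-p_k)$, so Theorem 1 gives the range. In Theorem 2, take $(a,b)=(M,M+1)$ with $f$ near $1/2$, and $(a,b)=(1,K^*)$ with $f$ near one. These approach the two endpoints. Fatou's lemma then gives linear expected regret.

The detector of [1] resets $(S,F)$ when the means of two adjacent blocks of $w_i$ observations differ by more than $\delta_i$. By Hoeffding's inequality, a given test fires with probability at most $2e^{-w_i\delta_i^2}=1/(KT^2)$. There are at most $2MKT$ possible tests before the first alarm. The two algorithms therefore coincide up to $T$ with probability at least $1-2M/T$, and their expected regrets differ by at most $2M^2$. ∎

Straying is easy to remove. Suppose that in slot $t$ each SU senses a uniformly random channel with probability $1/t$. By Lemma 2(a) no channel is dropped, so every inferior sensing probability tends to zero. Every settled run is then optimal, and the added sensings number $O(\ln T)$.

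## VI. Conclusions

We have determined sharp constraints on the collision-free limits of TSCA for stationary Bernoulli channels with distinct idle probabilities. At most one SU strays. It then spends at least half of its time on inferior channels, of rank at most $2M-1$. This outcome has positive probability on every such instance with $K>M\ge2$, so a vanishing collision rate does not imply a good allocation.

Three questions remain open. We have not shown that TSCA settles almost surely. Our construction gives no useful numerical bound on the probability of straying. Finally, the analysis does not cover detector settings that raise frequent false alarms.

## References

[1] S. Ye, T. Wang, and S. Wang, "Thompson sampling based dynamic spectrum access in non-stationary environments," *IEEE Trans. Cogn. Commun. Netw.*, 2023, doi: 10.1109/TCCN.2023.3237578.

[2] A. Anandkumar, N. Michael, A. K. Tang, and A. Swami, "Distributed algorithms for learning and cognitive medium access with logarithmic regret," *IEEE J. Sel. Areas Commun.*, vol. 29, no. 4, pp. 731–745, 2011.

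[3] L. Besson and E. Kaufmann, "Multi-player bandits revisited," in *Proc. Algorithmic Learn. Theory*, 2018.

[4] E. Boursier and V. Perchet, "A survey on multi-player bandits," arXiv:2211.16275.

[5] S. Agrawal and N. Goyal, "Analysis of Thompson sampling for the multi-armed bandit problem," in *Proc. Conf. Learn. Theory*, 2012.

[6] Q. Han, "Thompson sampling: Precise arm-pull dynamics and adaptive inference," arXiv:2601.21131, 2026.

[7] J. Komiyama, J. Honda, and H. Nakagawa, "Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays," in *Proc. Int. Conf. Mach. Learn.*, 2015.

[8] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. Adv. Neural Inf. Process. Syst.*, 2019.

[9] M. Rothschild, "A two-armed bandit theory of market pricing," *J. Econ. Theory*, vol. 9, pp. 185–202, 1974.

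[10] D. Fudenberg and D. K. Levine, "Self-confirming equilibrium," *Econometrica*, vol. 61, pp. 523–545, 1993.

[11] R. Pemantle, "A survey of random processes with reinforcement," *Probab. Surveys*, vol. 4, pp. 1–79, 2007.

[12] D. Williams, *Probability with Martingales*. Cambridge Univ. Press, 1991, Sec. 12.15.
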